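\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[sc]{mathpazo}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\setS}{\mathcal{S}}
\newcommand{\setA}{\mathcal{A}}
\newcommand{\setO}{\mathcal{O}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}

\title{Markov Population Attrition Game: An Exact Convex Formulation of Markovian Traffic Assignment with Flow-Dependent Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When congestion changes where agents end up, a Markov population game generally loses both its Beckmann potential and its monotonicity. This study shows that a broad class of such games is nevertheless convex after a change of variables. In a Markov population attrition game (MPAG), rewards are nonnegative, and every reward and every transition probability, except that of leaving the system, is nonincreasing in the flow on its own action with elasticity at most two. We prove that the equilibrium conditions are monotone in the \emph{square roots} of the state values. Consequently, on every network and for every horizon, the equilibrium payoff is unique, the equilibria are exactly the solutions of an explicit convex program, and an $\varepsilon$-equilibrium can be computed with effort polynomial in the network size and $\log(1/\varepsilon)$. The elasticity range is exact: every smooth congestion function that leaves it generates a two-state game with a disconnected equilibrium set. When the elasticities are at most one, a multiplicative policy iteration converges globally without any step size. As an application, stationary ride-hailing with driver turnover, arbitrary origin-destination demand, and general matching functions has unique equilibrium values. Under proportional rationing, its equilibria solve a finite second-order cone program.
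\end{abstract}

\section{Introduction}

Static traffic assignment owes much of its usefulness to the convex program of \citet{beckmann1956}. The program shows that equilibrium costs are unique and that they can be computed reliably on any network. Both properties extend to agents who follow a Markov decision process (MDP), provided that the transition probabilities are exogenous \citep{baillon2008,calderone2017}. In many applications they are not. A driver's chance of meeting a passenger, a traveler's chance of boarding, and a vehicle's chance of clearing a bottleneck all depend on how many others make the same attempt.

\citet{liu2026} recently asked how far Beckmann's approach extends to such flow-dependent transitions. They construct a potential when rewards have a symmetric Jacobian and the expected marginal impact of each flow on the transitions vanishes. As they point out, matching models violate the second condition. Indeed, if the transition probabilities of an action depend only on its own flow, the condition forces them to be constant. Outside this condition, their optimization problem yields an approximate equilibrium that compares only the actions in use. This leaves open whether games with real competition for capacity admit an exact and tractable formulation.

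In this paper, we give an affirmative answer for games in which congestion causes \emph{attrition}: as an action becomes crowded, its reward and its probabilities of reaching each next state fall, and the displaced agents leave the system. Queues in which unsuccessful agents keep waiting also take this form in a stationary system with turnover. These games need not be potential games or monotone games. Our main observation is that they become monotone when the value $V_s$ of each state is replaced by $\sqrt{V_s}$ and the flows at that state are multiplied by $\sqrt{V_s}$. The only quantitative requirement is that all elasticities lie in $[0,2]$. Nothing is assumed about the network, the length of the horizon, or the mixing of the transitions.

Four results follow.
\begin{enumerate}
\item The equilibrium payoff is unique, and the equilibria are exactly the solutions of a convex program with a quadratic objective and second-order cone constraints (Theorems~\ref{thm:mono} and~\ref{thm:program}).
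\item The range $[0,2]$ is necessary. A smooth congestion function guarantees a unique payoff on all networks if and only if its elasticity stays in this range (Theorem~\ref{thm:sharp}).
\item An approximate equilibrium, measured against all deviations, can be computed with effort polynomial in $\log(1/\varepsilon)$. For elasticities in $[0,1]$, a policy iteration without tuning parameters converges at a rate independent of the number of states (Theorems~\ref{thm:poly} and~\ref{thm:mpi}).
\item The uniqueness result, the convex program, and both algorithms apply to stationary ride-hailing with driver turnover and endogenous matching probabilities (Theorem~\ref{thm:ride}).
\end{enumerate}

Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:mpag} contains the main results. Section~\ref{sec:connect} connects them to classical assignment and to ride-hailing, Section~\ref{sec:examples} marks their limits through examples, and Section~\ref{sec:conclusion} concludes. Complete proofs are given in the appendix.

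\section{Related work}\label{sec:review}

\subsection{Markovian models in transportation}

Flow-dependent transitions appear in parking search \citep{boyles2015} and in ride-hailing \citep{zhang2023,gao2026}. Equilibria of these models are formulated as fixed points or variational inequalities, and guarantees beyond existence are scarce. For example, \citet{gao2026} establish uniqueness of link masses and convergence when the network is a single directed cycle.

The closest positive result concerns a closed fleet that maximizes long-run average reward. In this setting, \citet{courcoubetis2020} characterize the equilibria by a convex program; see also \citet{li2025}. Under the average-reward criterion, a unit of waiting time costs the same everywhere, so matching delays act as additive link costs. With driver turnover, a modeling device used by \citet{bimpikis2019}, the cost of waiting is instead proportional to the local continuation value. This dependence is the difficulty resolved here.

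\subsection{Potential games and mean field games}

The standard route to uniqueness in mean field games is the monotonicity condition of \citet{lasry2007}. In discrete time, it yields convergent algorithms when transitions do not depend on the population \citep{perrin2020}, and the recent polynomial-time guarantee of \citet{aydin2026} is also stated for such transitions. Without structure of this kind, finite-horizon equilibria are PPAD-complete to compute \citep{yardim2024}. An exponent threshold of two also appears in Lions' uniqueness condition for congestion Hamiltonians \citep[see][]{achdou2018}. That condition concerns the cost of motion in a mass-conserving model and gives monotonicity in the original variables. Ours concerns the loss of mass and relies on a change of variables.

\subsection{Market equilibrium and multiplicative dynamics}

Several of our tools have precedents in other fields. In exchange economies with gross substitutes, excess demand separates any price vector from the equilibrium \citep{arrow1959}, which leads to an ellipsoid algorithm \citep{codenotti2005}. Our first algorithm follows this plan with a different separating inequality. \citet{devanur2016} describe linear exchange equilibria by a convex program in price-weighted flows whose optimal value is zero. Our program shares the latter feature, and its constraints are suggested by the convex representation of monotone operators due to \citet{fitzpatrick1988}.

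The update in our second algorithm is reward-weighted regression \citep{dayan1997}. Its convergence for a single MDP was proved by \citet{strupl2022}, and it resembles proportional response in markets \citep{zhang2011}. Logarithmic Lyapunov functions similar to ours are used in population biology \citep[e.g.,][]{korobeinikov2007}. To our knowledge, the square-root monotonicity and its consequences for Markov population games are new, as is the convergence of this update under flow-dependent transitions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov population game}

Let $\setS$ be a finite set of states and $\setA$ a finite set of actions. Each action $a$ belongs to one state $s(a)$, and the set $\setA_s$ of actions at each state $s$ is nonempty. A unit mass of homogeneous agents enters according to a distribution $\mu_0$ on $\setS$. If action $a$ carries flow $z\ge0$, an agent who takes it earns the expected reward $R_a(z)\in[0,1]$ and moves to state $s$ with probability $P_{as}(z)$. With the remaining probability $1-\sum_sP_{as}(z)\ge0$, the agent leaves and earns nothing further. The upper bound on rewards is only a normalization.

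It is convenient to treat the reward as one more outcome $o$. We set $\setO=\setS\cup\{o\}$ and $P_{ao}=R_a$, and we extend every vector $V\in\bbR^\setS$ by $V_o=1$. The Q-value is then
\begin{equation}
Q_a(z,V)=R_a(z)+\sum_{s\in\setS}P_{as}(z)V_s=\sum_{v\in\setO}P_{av}(z)V_v .
\end{equation}

\begin{assumption}\label{ass:reg}
The game has the following properties.
\begin{enumerate}
\item[(i)] Each $P_{av}$ is locally Lipschitz on $[0,\infty)$ and is either identically zero or everywhere positive. The set $\setO_a=\{v:P_{av}>0\}$ is nonempty.
\item[(ii)] There are $H\ge1$ and $h\in[1,H]^\setS$ such that $1+\sum_{s\in\setS}P_{as}(z)h_s\le h_{s(a)}$ for all $a$ and $z$.
\item[(iii)] The outcome $o$ is reachable from every state along the arcs $s(a)\to v$, $v\in\setO_a$.
\end{enumerate}
\end{assumption}

\noindent Property (ii) bounds the expected number of decisions of an agent by $H$. A game with horizon $T$ satisfies it with $H=T$ once the stage is included in the state and any discount factor is absorbed into the rewards. A stationary game satisfies it with $H=1/\delta$ if agents leave with probability at least $\delta$ per step. In that case $\mu_0$ is the entry rate and flows are steady-state rates. Property (iii) is harmless, because entering a state from which no reward is reachable amounts to leaving.

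For a flow $x\in\bbR_+^\setA$, define the \emph{imbalance} at state $s$ and the total reward by
\begin{equation}
g_s(x)=\mu_0(s)+\sum_{a\in\setA}x_aP_{as}(x_a)-\sum_{a\in\setA_s}x_a,\qquad J(x)=\sum_{a\in\setA}x_aR_a(x_a).
\end{equation}
The flow is \emph{feasible} if $g(x)=0$. Rearranging sums gives, for every $x\ge0$ and $U\in\bbR^\setS$,
\begin{equation}\label{eq:account}
\sum_{a\in\setA}x_a\bigl[U_{s(a)}-Q_a(x_a,U)\bigr]=\bigl(\mu_0-g(x)\bigr)^\top U-J(x).
\end{equation}

\subsection{Equilibrium and equilibrium gap}

Let $V^x$ be the optimal value function of an agent facing the flow $x$, that is, the solution of $V_s=\max_{a\in\setA_s}Q_a(x_a,V)$.

\begin{definition}\label{def:eq}
A pair $(x,V)\in\bbR_+^\setA\times\bbR_+^\setS$ is \emph{complementary} if
\begin{equation}\label{eq:comp}
Q_a(x_a,V)\le V_{s(a)},\qquad x_a\bigl[V_{s(a)}-Q_a(x_a,V)\bigr]=0,\qquad\forall a\in\setA .
\end{equation}
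A feasible flow $x$ is an \emph{equilibrium} if $(x,V^x)$ is complementary. It is an \emph{$\varepsilon$-equilibrium} if
\begin{equation}
\gap(x):=\mu_0^\top V^x-J(x)\le\varepsilon .
\end{equation}
\end{definition}

\noindent An equilibrium policy is obtained by normalizing $x$ at visited states and acting greedily elsewhere. For a finite horizon, this is the equilibrium of \citet{liu2026}. The gap is the most that an entering agent can gain in expectation by adopting any other policy.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:reg}, the following hold.
\begin{enumerate}
\item[(a)] $V^x$ is unique and continuous in $x$, and $0<V^x_s\le H$. If $\xi\ge0$ and $Q_a(x_a,W)\le W_{s(a)}+\xi$ for all $a$, then $V^x\le W+\xi h$.
\item[(b)] Every feasible flow has $\|x\|_1\le H$ and $\gap(x)\ge0$. It is an equilibrium if and only if its gap is zero.
\item[(c)] If $x$ is feasible and $(x,V)$ is complementary, then $x$ is an equilibrium, and $V_s=V^x_s$ whenever $\mu_0(s)>0$.
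\item[(d)] An equilibrium exists.
\end{enumerate}
\end{lemma}
\begin{proof}
The arguments are standard and are given in Appendix~\ref{app:basic}.
\end{proof}

\section{Markov population attrition game}\label{sec:mpag}

We now introduce the structural condition of this paper.

\begin{assumption}\label{ass:elast}
For all $a\in\setA$, $v\in\setO$, and almost every $z\ge0$,
\begin{equation}\label{eq:elast}
-2P_{av}(z)\le zP_{av}'(z)\le0 .
\end{equation}
\end{assumption}

\begin{definition}
A Markov population attrition game (MPAG) is a game that satisfies Assumptions~\ref{ass:reg} and~\ref{ass:elast}.
\end{definition}

\noindent Assumption~\ref{ass:elast} says that the elasticity $-zP_{av}'/P_{av}$ lies in $[0,2]$. Equivalently, $P_{av}(z)$ is nonincreasing and $z\sqrt{P_{av}(z)}$ is nondecreasing. Elasticities in $[0,1]$ correspond to a nondecreasing throughput $zP_{av}(z)$. Examples are proportional rationing $\min\{1,c/z\}$, urn-ball matching $c(1-e^{-z/c})/z$, and $c/(c+z)$. Elasticities in $(1,2]$ allow the throughput to fall, as it does in hypercongestion.

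The middle term of \eqref{eq:elast} is the expected marginal impact studied by \citet{liu2026}. Their transition condition requires it to vanish, that is, $(zP_{as})'=P_{as}$. Assumption~\ref{ass:elast} replaces this equality by the inequality
\begin{equation}\label{eq:lip}
\bigl|(zP_{av}(z))'\bigr|\le P_{av}(z).
\end{equation}

\subsection{Sufficient conditions for hidden monotonicity}

For scalars $z,z'\ge0$, define
\begin{align}
d_{av}(z,z')&=(z+z')\sqrt{P_{av}(z)P_{av}(z')}-zP_{av}(z)-z'P_{av}(z')\label{eq:d}\\
&=\Bigl(z\sqrt{P_{av}(z)}-z'\sqrt{P_{av}(z')}\Bigr)\Bigl(\sqrt{P_{av}(z')}-\sqrt{P_{av}(z)}\Bigr).\label{eq:dfactor}
\end{align}
Under Assumption~\ref{ass:elast}, both factors in \eqref{eq:dfactor} are nonnegative when $z\ge z'$. Hence $d_{av}\ge0$.

\begin{theorem}\label{thm:mono}
In an MPAG, any two complementary pairs $(x,V)$ and $(y,W)$ satisfy
\begin{multline}\label{eq:mono}
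\sum_{s\in\setS}\Bigl(\sqrt{V_s}\,g_s(x)-\sqrt{W_s}\,g_s(y)\Bigr)\Bigl(\sqrt{V_s}-\sqrt{W_s}\Bigr)\\
\ge\sum_{s\in\setS}\mu_0(s)\Bigl(\sqrt{V_s}-\sqrt{W_s}\Bigr)^2+\sum_{a\in\setA}\sum_{v\in\setO}\sqrt{V_vW_v}\,d_{av}(x_a,y_a)\ \ge\ 0 .
\end{multline}
\end{theorem}
\begin{proof}
The geometric mean of $V$ and $W$ satisfies the Bellman inequalities for the geometric mean of the two transition kernels. We weight these inequalities by $x+y$ and apply \eqref{eq:account}. See Appendix~\ref{app:mono}.
\end{proof}

Suppose that values $V$ are posted and the flows adjust until \eqref{eq:comp} holds. Theorem~\ref{thm:mono} states that the resulting imbalance, weighted by $\sqrt V$, is a monotone operator of $\sqrt V$. At two equilibria the left side of \eqref{eq:mono} vanishes, which gives the following corollary.

\begin{corollary}\label{cor:unique}
All equilibria of an MPAG have the same total reward and the same value at each state with $\mu_0(s)>0$. Suppose further that $z\sqrt{P_{av}(z)}$ is strictly increasing for all $a$ and $v\in\setO_a$, as is the case when all elasticities are below two. Then all equilibria have the same rewards, transition probabilities, and values at all states. They also have the same flow on each action for which some $P_{av}$ is strictly decreasing.
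\end{corollary}

\begin{remark}
The proof of the first inequality in \eqref{eq:mono} remains valid when $P_{av}$ depends on the whole flow vector. In that case the equilibrium payoff is still unique, provided that for each outcome $v$ and all flows $x,y$,
\[
\sum_{a\in\setA}\Bigl(x_a\sqrt{P_{av}(x)}-y_a\sqrt{P_{av}(y)}\Bigr)\Bigl(\sqrt{P_{av}(y)}-\sqrt{P_{av}(x)}\Bigr)\ge0 .
\]
\end{remark}

\subsection{Equivalent optimization problem}

The set of feasible flows is generally nonconvex. Theorem~\ref{thm:mono} suggests working instead with the variables
\begin{equation}\label{eq:change}
u_s=\sqrt{V_s},\qquad \omega_a=x_au_{s(a)},\qquad \omega_{av}=x_aP_{av}(x_a)u_v .
\end{equation}
In these variables, flow conservation is linear and $J(x)-\mu_0^\top V$ is a concave quadratic. The remaining nonlinear relations can be relaxed to convex cones, one per action, without any loss. With the conventions $u_o=1$ and $\omega_{av}=0$ for $v\notin\setO_a$, consider
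\begin{subequations}\label{eq:program}
\begin{align}
\max_{u,\omega}\quad&\sum_{a\in\setA}\omega_{ao}-\sum_{s\in\setS}\mu_0(s)u_s^2,\label{eq:obj}\\
\text{s.t.}\quad&\sum_{a\in\setA_s}\omega_a=\mu_0(s)u_s+\sum_{a\in\setA}\omega_{as},&&\forall s\in\setS,\label{eq:cons}\\
&\left\|\left(\frac{\omega_{av}+zP_{av}(z)u_v}{\sqrt{P_{av}(z)}}\right)_{v\in\setO_a}\right\|_2\le\omega_a+zu_{s(a)},&&\forall a\in\setA,\ z\ge0,\label{eq:cone}\\
&0\le\omega_a\le Hu_{s(a)},\quad\omega_{av}\ge0,&&\forall a\in\setA,\ v\in\setO_a.\label{eq:box}
\end{align}
\end{subequations}
Here $z$ indexes the constraints and is not a decision variable. For each $z$, \eqref{eq:cone} is a second-order cone constraint with constant coefficients, so Problem~\eqref{eq:program} is convex.

\begin{theorem}\label{thm:program}
In an MPAG, Problem~\eqref{eq:program} has optimal value zero, and every feasible solution has $u>0$. A flow $x$ is an equilibrium if and only if some optimal solution satisfies $x_a=\omega_a/u_{s(a)}$ for all $a$. At every optimal solution, $u_s^2$ is the equilibrium value of each state with $\mu_0(s)>0$.
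\end{theorem}
\begin{proof}
The constraint with $z=\omega_a/u_{s(a)}$ shows that each action contributes a nonpositive amount to the objective, and a zero total forces \eqref{eq:change} and \eqref{eq:comp}. Conversely, $d_{av}\ge0$ makes every equilibrium feasible. See Appendix~\ref{app:program}.
\end{proof}

For hard capacities, the family of constraints reduces to a finite one, as shown in Appendix~\ref{app:socp}.

\begin{corollary}\label{cor:socp}
Suppose that Assumption~\ref{ass:reg} holds and $P_{av}(z)=k_{av}\min\{1,c_a/z\}$, with constants $k_{av}\ge0$ and capacities $c_a\in(0,\infty]$. Then the equilibria are exactly the flows recovered from the optimal solutions of a second-order cone program of size $O(\sum_a|\setO_a|)$.
\end{corollary}

\subsection{Necessity of the elasticity condition}

We next show that Assumption~\ref{ass:elast} is not an artifact of the square-root transformation. Let $p:[0,\infty)\to(0,1]$ be continuously differentiable. A game is \emph{generated by $p$} if it satisfies Assumption~\ref{ass:reg} and each $P_{av}(z)$ is either constant or of the form $kp(cz)$ with $k,c>0$.

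\begin{theorem}\label{thm:sharp}
Every game generated by $p$ has a unique equilibrium total reward if and only if
\[
0\le-\frac{zp'(z)}{p(z)}\le2,\qquad\forall z\ge0 .
\]
If this condition fails, then $p$ generates a two-stage game with two states and three actions whose equilibrium set is disconnected.
\end{theorem}
\begin{proof}
Take two links in series, each with elasticity $\eta$. The logarithm of their joint success probability has derivative $\eta(\eta-2)$ with respect to the logarithm of the entering flow. Outside $[0,2]$, the route therefore improves as it attracts agents. See Appendix~\ref{app:sharp}.
\end{proof}

\noindent A disconnected set is not a continuous image of a convex set. Hence no convex program, in any variables from which flows are recovered continuously, describes all equilibria of these games.

\subsection{Solution algorithms}

A policy $\pi$ assigns a probability distribution $(\pi_a)_{a\in\setA_s}$ to each state. A flow $y$ \emph{follows} $\pi$ if $y_a=\pi_a\sum_{a'\in\setA_{s(a)}}y_{a'}$ for all $a$. The next lemma, proved in Appendix~\ref{app:basic}, shows that network loading is well defined and stable, even on networks with cycles.

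\begin{lemma}\label{lem:load}
In an MPAG, each policy $\pi$ is followed by exactly one feasible flow $x^\pi$. Every flow $y\ge0$ that follows $\pi$ satisfies $\|x^\pi-y\|_1\le H\|g(y)\|_1$.
\end{lemma}

In the rest of this section, we suppose that there is a constant $L\ge1$ with
\begin{equation}\label{eq:L}
\sum_{v\in\setO}|P_{av}(z)-P_{av}(z')|\le L|z-z'|,\qquad\forall a\in\setA,\ z,z'\in[0,H].
\end{equation}

\begin{theorem}\label{thm:poly}
Given an MPAG, the constants $H$ and $L$, and $\varepsilon\in(0,1)$, one can compute a policy $\pi$ with $\gap(x^\pi)\le\varepsilon$. The number of arithmetic operations and evaluations of the functions $P_{av}$ is polynomial in $|\setA|$ and $\log(HL/\varepsilon)$.
\end{theorem}
\begin{proof}
We run the ellipsoid method in the variables $u=\sqrt V$. Each cut requires one scalar bisection per action and is valid by Theorem~\ref{thm:mono}. See Appendix~\ref{app:poly}.
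\end{proof}

When throughputs are nondecreasing, a much simpler method is available. Algorithm~\ref{alg:mpi} multiplies each choice probability by the ratio of its Q-value to the state value. For a finite horizon, an iteration consists of one forward pass and one backward pass. It uses no derivatives, projections, or step sizes.

\begin{algorithm}[h]
\caption{Multiplicative policy iteration}\label{alg:mpi}
\begin{algorithmic}
\State \textbf{Initialize:} $\pi^{(0)}_a=1/|\setA_{s(a)}|$ for all $a$.
\For{$k=0,1,2,\dots$}
\State Load the network: $y^{(k)}=x^{\pi^{(k)}}$.
\State Evaluate the policy: solve the linear system $W_s=\sum_{a\in\setA_s}\pi^{(k)}_aQ_a(y^{(k)}_a,W)$.
\State Update the policy: $\pi^{(k+1)}_a=\pi^{(k)}_a\,Q_a(y^{(k)}_a,W)/W_{s(a)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mpi}
Consider an MPAG whose elasticities are at most one, and let $\bar A=\max_s|\setA_s|$. The flows generated by Algorithm~\ref{alg:mpi} satisfy
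\begin{equation}
\sum_{k=0}^\infty\gap\bigl(y^{(k)}\bigr)^2\le4LH^5\log\bar A .
\end{equation}
In particular, the gap tends to zero, every limit point is an equilibrium, and an $\varepsilon$-equilibrium appears at some iteration $k\le4LH^5\varepsilon^{-2}\log\bar A$.
\end{theorem}
\begin{proof}
Fix an equilibrium $x$. Each iteration increases the nonpositive function $\sum_ax_aV^x_{s(a)}\log\pi_a$ by at least a constant times the squared gap. See Appendix~\ref{app:mpi}.
\end{proof}

\section{Connection to other Markovian traffic equilibrium models}\label{sec:connect}

\subsection{Models with exogenous transitions}

Consider a finite-horizon routing game with exogenous transitions and separable, nonincreasing, Lipschitz rewards of either sign \citep{calderone2017}. Every agent makes the same number of decisions, so adding a constant $C$ to all rewards leaves the equilibria unchanged. Flows never exceed one, so the rewards may be taken constant beyond that point. For large $C$, we have $R_a+C>0$ and $|zR_a'|\le R_a+C$. After rescaling, the game is an MPAG with elasticities at most one. The class thus contains these Beckmann-type games, and it allows their congestible rewards to be combined with capacity-limited transitions as long as the rewards, measured from the value of leaving, satisfy \eqref{eq:elast}.

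\subsection{Stationary ride-hailing with driver turnover}

Let $\setS$ be a set of zones. In each period, a mass $\mu_0(i)$ of drivers logs in at zone $i$, and each driver logs off with probability $\delta\in(0,1)$. Write $\beta=1-\delta$. Drivers maximize their expected earnings until they log off.

A vacant driver in zone $i$ may relocate to an accessible zone $j$, which takes $\ell_{ij}\ge1$ periods, or search in zone $i$. If a mass $n$ searches, each driver is matched with probability $m_i(n)\in(0,1]$. A matched driver earns the expected fare $f_i\in(0,1]$ and travels to zone $j$ with probability $\alpha_{ij}$, again in $\ell_{ij}$ periods. An unmatched driver remains in zone $i$ and decides again. Thus relocation has $P_j=\beta^{\ell_{ij}}$, and search has
\begin{equation}\label{eq:search}
R(n)=f_im_i(n),\qquad P_j(n)=m_i(n)\alpha_{ij}\beta^{\ell_{ij}}+\mathbf 1_{\{j=i\}}\,\beta\bigl(1-m_i(n)\bigr).
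\end{equation}
The last term increases with $n$, so Assumption~\ref{ass:elast} does not hold as the game stands. It does hold once an entire spell of searching is treated as one action.

\begin{theorem}\label{thm:ride}
Suppose that each $m_i$ is nonincreasing and $L_m$-Lipschitz, and that the number of matches $nm_i(n)$ is nondecreasing. Then the substitution $x_i=\delta n_i+\beta n_im_i(n_i)$ maps the ride-hailing game onto an MPAG with elasticities at most one, $H=1/\delta$, and $L=\max\{1,2L_m/\delta^2\}$. The substitution preserves feasibility, optimal values, and gaps. Hence, for arbitrary fares, travel times, and destination probabilities:
\begin{enumerate}
\item[(i)] the values and matching probabilities of all zones are the same in every equilibrium, and so is $n_i$ if $m_i$ is strictly decreasing;
\item[(ii)] the equilibria are the solutions of Problem~\eqref{eq:program} for this MPAG, and Theorems~\ref{thm:poly} and~\ref{thm:mpi} apply to it;
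\item[(iii)] if $m_i(n)=\min\{1,c_i/n\}$, the equilibria are the solutions of a finite second-order cone program.
\end{enumerate}
\end{theorem}
\begin{proof}
A spell ends either with a match or with the driver logging off, so waiting becomes attrition. See Appendix~\ref{app:ride}.
\end{proof}

\noindent The two monotonicity conditions hold whenever the number of matches is a nondecreasing concave function of the number of searching drivers. A uniform operating cost per period can also be included, since it lowers the earnings of every policy by the same amount.

\section{Analytical examples}\label{sec:examples}

\subsection{An MPAG that is neither a potential game nor a monotone game}

Agents choose between a constant reward and a link that they pass with probability $p(z)=1/(1+z)$. Those who pass then choose between constant positive rewards $r_1\ne r_2$. Let $\lambda_1$ and $\lambda_2$ be the masses on the two routes through the link. Their payoffs are $r_ip(\lambda_1+\lambda_2)$, with Jacobian
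\[
p'(\lambda_1+\lambda_2)\begin{pmatrix}r_1&r_1\\r_2&r_2\end{pmatrix}.
\]
This matrix is asymmetric, and its symmetric part has determinant $-(p')^2(r_1-r_2)^2/4<0$. The route payoffs are therefore neither a gradient nor a monotone map, even in this very small MPAG.

\subsection{Two games outside the class}

The following examples show that neither attrition nor nonnegativity of rewards can simply be dropped. Rewards are left unnormalized.

First, suppose that unmatched drivers move on to compete elsewhere. A mass $x$ searches in zone 1, with fare $8$ and matching probability $\min\{1,3/(4x)\}$. The rest search in zone 2, with fare $9$ and matching probability $1/2$. Matched drivers leave. The unmatched mass $y$ from both zones then searches in zone 3, with fare $8$ and matching probability $\min\{1,1/(8y)\}$. At $x=5/7$, zone 3 is worth $7$ and both choices are worth $8$. At $x=1$, zone 3 is worth $4$, and the two choices are worth $7$ and $6.5$. Both flows are equilibria, with payoffs $8$ and $7$.

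Second, suppose that there is a fixed cost. A mass $x$ takes an action that reaches a market with probability $\min\{1,3/(4x)\}$. The rest take an action that pays $3/2$ and reaches the market with probability $1/2$. If a mass $y$ arrives, each agent pays $21$ and earns $21\min\{2,1/y\}$. Apart from the payment, all terms are nonnegative with elasticities in $[0,1]$. At $x=3/4$, both actions are worth $3$. At $x=1$, they are worth $5.25$ and $5$. Again there are two equilibria with different payoffs.

\section{Conclusions}\label{sec:conclusion}

This study shows that flow-dependent transitions are compatible with the main benefits of Beckmann's formulation. When congestion acts through attrition with elasticity at most two, the equilibrium payoff is unique, the equilibria solve a convex program, and they can be approximated in polynomial time. The range of elasticities cannot be enlarged, and the class includes stationary ride-hailing with turnover on arbitrary networks.

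The results do not cover every model that motivated the question. In parking search \citep{boyles2015} and in the ride-hailing models of \citet{zhang2023} and \citet{gao2026}, unsuccessful agents go on to compete at other places or times. Section~\ref{sec:examples} shows that this feature can destroy uniqueness within two stages. Finding natural restrictions that restore it is one direction for future research. Others are the treatment of several agent classes sharing a resource and the use of Problem~\eqref{eq:program} as the lower level in pricing and capacity design.

\begin{thebibliography}{99}
\bibitem[Achdou and Porretta(2018)]{achdou2018} Y.~Achdou and A.~Porretta. Mean field games with congestion. \emph{Annales de l'Institut Henri Poincar\'e C}, 35:443--480, 2018.
\bibitem[Arrow et~al.(1959)]{arrow1959} K.~J. Arrow, H.~D. Block, and L.~Hurwicz. On the stability of the competitive equilibrium, II. \emph{Econometrica}, 27:82--109, 1959.
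\bibitem[Ayd{\i}n et~al.(2026)]{aydin2026} U.~Ayd{\i}n, T.~Ba\c{s}ar, and N.~Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.
\bibitem[Baillon and Cominetti(2008)]{baillon2008} J.-B. Baillon and R.~Cominetti. Markovian traffic equilibrium. \emph{Mathematical Programming}, 111:33--56, 2008.
\bibitem[Beckmann et~al.(1956)]{beckmann1956} M.~Beckmann, C.~B. McGuire, and C.~B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
\bibitem[Bimpikis et~al.(2019)]{bimpikis2019} K.~Bimpikis, O.~Candogan, and D.~Saban. Spatial pricing in ride-sharing networks. \emph{Operations Research}, 67:744--769, 2019.
\bibitem[Boyles et~al.(2015)]{boyles2015} S.~D. Boyles, S.~Tang, and A.~Unnikrishnan. Parking search equilibrium on a network. \emph{Transportation Research Part B}, 81:390--409, 2015.
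\bibitem[Calderone and Sastry(2017)]{calderone2017} D.~Calderone and S.~S. Sastry. Markov decision process routing games. In \emph{Proceedings of ICCPS}, 2017.
\bibitem[Codenotti et~al.(2005)]{codenotti2005} B.~Codenotti, S.~Pemmaraju, and K.~Varadarajan. On the polynomial time computation of equilibria for certain exchange economies. In \emph{Proceedings of SODA}, 2005.
\bibitem[Courcoubetis and Dimakis(2020)]{courcoubetis2020} C.~Courcoubetis and A.~Dimakis. Closed non-atomic resource allocation games. arXiv:2007.08318, 2020.
\bibitem[Dayan and Hinton(1997)]{dayan1997} P.~Dayan and G.~E. Hinton. Using expectation-maximization for reinforcement learning. \emph{Neural Computation}, 9:271--278, 1997.
\bibitem[Devanur et~al.(2016)]{devanur2016} N.~R. Devanur, J.~Garg, and L.~A. V\'egh. A rational convex program for linear Arrow--Debreu markets. \emph{ACM Transactions on Economics and Computation}, 5(1), 2016.
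\bibitem[Fitzpatrick(1988)]{fitzpatrick1988} S.~Fitzpatrick. Representing monotone operators by convex functions. \emph{Proceedings of the Centre for Mathematical Analysis}, 20:59--65, 1988.
\bibitem[Gao et~al.(2026)]{gao2026} S.~Gao, H.~Cheng, C.~Yan, and G.~Jiang. A Markovian traffic equilibrium model for ride-hailing. arXiv:2604.21359, 2026.
\bibitem[Gr\"otschel et~al.(1988)]{gls1988} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Korobeinikov(2007)]{korobeinikov2007} A.~Korobeinikov. Global properties of infectious disease models with nonlinear incidence. \emph{Bulletin of Mathematical Biology}, 69:1871--1886, 2007.
\bibitem[Lasry and Lions(2007)]{lasry2007} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese Journal of Mathematics}, 2:229--260, 2007.
\bibitem[Li et~al.(2025)]{li2025} Y.~Li, A.~Dimakis, and C.~A. Courcoubetis. Repositioning, ride-matching, and abandonment in on-demand ride-hailing platforms: A mean field game approach. arXiv:2504.02346, 2025.
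\bibitem[Liu et~al.(2026)]{liu2026} X.~Liu, K.~Zhang, and R.~Yao. Markov population potential game: An alternative framework for Markovian traffic assignment. arXiv:2611.15482, 2026.
\bibitem[Perrin et~al.(2020)]{perrin2020} S.~Perrin, J.~P\'erolat, M.~Lauri\`ere, M.~Geist, R.~\'Elie, and O.~Pietquin. Fictitious play for mean field games: Continuous time analysis and applications. In \emph{Proceedings of NeurIPS}, 2020.
\bibitem[\v{S}trupl et~al.(2022)]{strupl2022} M.~\v{S}trupl, F.~Faccio, D.~R. Ashley, R.~K. Srivastava, and J.~Schmidhuber. Reward-weighted regression converges to a global optimum. In \emph{Proceedings of AAAI}, 2022.
\bibitem[Yardim et~al.(2024)]{yardim2024} B.~Yardim, A.~Goldman, and N.~He. When is mean-field reinforcement learning tractable and relevant? In \emph{Proceedings of AAMAS}, 2024.
\bibitem[Zhang et~al.(2023)]{zhang2023} K.~Zhang, A.~Mittal, S.~Djavadian, R.~Twumasi-Boakye, and Y.~Nie. RIde-hail vehicle routing (RIVER) as a congestion game. \emph{Transportation Research Part B}, 177, 2023.
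\bibitem[Zhang(2011)]{zhang2011} L.~Zhang. Proportional response dynamics in the Fisher market. \emph{Theoretical Computer Science}, 412:2691--2698, 2011.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Proof of Lemmas~\ref{lem:basic} and~\ref{lem:load}}\label{app:basic}

We begin with Lemma~\ref{lem:basic}.

(a) For fixed $x$, the Bellman operator is order preserving. By Assumption~\ref{ass:reg}(ii), it is a contraction with modulus $1-1/H$ in the norm $\max_s|V_s|/h_s$. It depends continuously on $x$, and hence so does its unique fixed point. Under the stated hypothesis,
\[
Q_a(x_a,W+\xi h)\le W_{s(a)}+\xi+\xi(h_{s(a)}-1)=(W+\xi h)_{s(a)} .
\]
Iterating the operator from $W+\xi h$ gives $V^x\le W+\xi h$. The choice $W=0$, $\xi=1$ gives $V^x\le h$. Iterating from zero gives $V^x\ge0$, and strict positivity propagates backward from $o$ by Assumption~\ref{ass:reg}(iii).

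(b) If $g(x)=0$, then $\sum_ax_a\le\sum_ax_a[h_{s(a)}-\sum_sP_{as}(x_a)h_s]=\mu_0^\top h\le H$. By \eqref{eq:account}, $\gap(x)=\sum_ax_a[V^x_{s(a)}-Q_a(x_a,V^x)]$. Every term is nonnegative, and all terms vanish exactly when $(x,V^x)$ is complementary.

(c) Part (a) gives $V^x\le V$, and \eqref{eq:account} gives $\mu_0^\top V=J(x)$. Thus $0\le\gap(x)=\mu_0^\top(V^x-V)\le0$, which proves both claims.

(d) For $x\in[0,H]^\setA$, let $\Gamma(x)$ be the set of $y\ge0$ that satisfy $\sum_{a\in\setA_s}y_a=\mu_0(s)+\sum_ay_aP_{as}(x_a)$ for all $s$ and $y_a[V^x_{s(a)}-Q_a(x_a,V^x)]=0$ for all $a$. This set is convex. It contains the expected action counts of a greedy policy in the MDP with flow fixed at $x$, and it lies in $[0,H]^\setA$ by the calculation in (b). The graph of $\Gamma$ is closed by continuity. Kakutani's theorem gives $x\in\Gamma(x)$, which is an equilibrium.

\medskip
For Lemma~\ref{lem:load}, define $\Psi:\bbR_+^\setS\to\bbR_+^\setS$ by
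\[
\Psi(\mu)_s=\mu_0(s)+\sum_a\pi_a\mu_{s(a)}P_{as}(\pi_a\mu_{s(a)}).
\]
Its fixed points are the state masses of the feasible flows that follow $\pi$. By \eqref{eq:lip}, the function $zP_{as}(z)$ is $P_{as}(0)$-Lipschitz. With $\|\mu\|_h=\sum_sh_s|\mu_s|$, Assumption~\ref{ass:reg}(ii) therefore gives
\[
\|\Psi(\mu)-\Psi(\nu)\|_h\le\sum_s(h_s-1)|\mu_s-\nu_s|=\|\mu-\nu\|_h-\|\mu-\nu\|_1 .
\]
Hence $\Psi$ is a contraction and has a unique fixed point $\mu$. If $\nu$ is the vector of state masses of $y$, then $\Psi(\nu)-\nu=g(y)$. Consequently,
\[
\|\mu-\nu\|_h\le\|\mu-\nu\|_h-\|\mu-\nu\|_1+\|g(y)\|_h ,
\]
and $\|x^\pi-y\|_1=\|\mu-\nu\|_1\le H\|g(y)\|_1$.

\section{Proof of Theorem~\ref{thm:mono} and Corollary~\ref{cor:unique}}\label{app:mono}

Let $G_v=\sqrt{V_vW_v}$, so that $G_o=1$. By the Cauchy--Schwarz inequality and \eqref{eq:comp},
\[
\sum_v\sqrt{P_{av}(x_a)P_{av}(y_a)}\,G_v\le\sqrt{Q_a(x_a,V)\,Q_a(y_a,W)}\le G_{s(a)} .
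\]
Multiplying by $x_a+y_a$ and using \eqref{eq:d} yields
\begin{equation}\label{eq:local}
x_a\bigl[G_{s(a)}-Q_a(x_a,G)\bigr]+y_a\bigl[G_{s(a)}-Q_a(y_a,G)\bigr]\ge\sum_vG_vd_{av}(x_a,y_a).
\end{equation}
Complementarity and \eqref{eq:account} give $J(x)=(\mu_0-g(x))^\top V$ and $J(y)=(\mu_0-g(y))^\top W$. Summing \eqref{eq:local} over $a$ and applying \eqref{eq:account} with $U=G$, we obtain
\[
(\mu_0-g(x))^\top(G-V)+(\mu_0-g(y))^\top(G-W)\ge\sum_{a,v}G_vd_{av}(x_a,y_a).
\]
Componentwise, $V-G=\sqrt V(\sqrt V-\sqrt W)$ and $W-G=-\sqrt W(\sqrt V-\sqrt W)$. Their sum is $(\sqrt V-\sqrt W)^2$. Substituting these expressions gives \eqref{eq:mono}.

Now let $x$ and $y$ be equilibria, with $V=V^x$ and $W=V^y$. The left side of \eqref{eq:mono} is zero, so every term on the right vanishes. Hence $V_s=W_s$ whenever $\mu_0(s)>0$, and $J(x)=\mu_0^\top V=J(y)$. Since $V,W>0$, we also have $d_{av}(x_a,y_a)=0$ for all $a$ and $v$. If $z\sqrt{P_{av}(z)}$ is strictly increasing, then \eqref{eq:dfactor} forces $P_{av}(x_a)=P_{av}(y_a)$. The two flows then define the same MDP, so $V=W$. If some $P_{av}$ is strictly decreasing, it also follows that $x_a=y_a$.

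\section{Proof of Theorem~\ref{thm:program}}\label{app:program}

Let $(u,\omega)$ be feasible. By \eqref{eq:box}, $u\ge0$. If $u_s=0$, then $\omega_a=0$ for all $a\in\setA_s$, and \eqref{eq:cone} with $z=1$ gives $u_v=0$ for all $v\in\setO_a$. By Assumption~\ref{ass:reg}(iii), this leads to $u_o=0$, a contradiction. Thus $u>0$, and we may define $x_a=\omega_a/u_{s(a)}$ and $V_s=u_s^2$.

Multiplying \eqref{eq:cons} by $u_s$ and summing over $s$ shows that the objective equals $-\sum_aE_a$, where
\[
E_a=\omega_au_{s(a)}-\sum_{v\in\setO_a}\omega_{av}u_v .
\]
If $x_a=0$, then \eqref{eq:cone} with $z=0$ gives $\omega_{av}=0$ for all $v$, and so $E_a=0$. If $x_a>0$, we square \eqref{eq:cone} at $z=x_a$. The right side becomes $4x_a\omega_au_{s(a)}$. Applying $(A+B)^2=(A-B)^2+4AB$ to each term on the left gives
\begin{equation}\label{eq:Ea}
4x_aE_a\ge\sum_{v\in\setO_a}\frac{\bigl(\omega_{av}-x_aP_{av}(x_a)u_v\bigr)^2}{P_{av}(x_a)} .
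\end{equation}
The objective is therefore nonpositive.

Suppose that the objective is zero. Then every $E_a$ vanishes, and $\omega_{av}=x_aP_{av}(x_a)u_v$ for all $a$ and $v$. Dividing \eqref{eq:cons} by $u_s$ gives $g(x)=0$. The equation $E_a=0$ reads $x_a[V_{s(a)}-Q_a(x_a,V)]=0$. If $x_a=0$, then \eqref{eq:cone} at $z>0$ reads $Q_a(z,V)\le V_{s(a)}$, and letting $z\downarrow0$ gives the same inequality at $x_a$. Hence $(x,V)$ is complementary. By Lemma~\ref{lem:basic}(c), $x$ is an equilibrium and $u_s^2=V^x_s$ whenever $\mu_0(s)>0$.

Conversely, let $x$ be an equilibrium, and define $(u,\omega)$ by \eqref{eq:change} with $V=V^x$. Constraint~\eqref{eq:cons} follows from $g(x)=0$, and \eqref{eq:box} follows from Lemma~\ref{lem:basic}(b). Since $d_{av}(x_a,z)\ge0$, each component in \eqref{eq:cone} satisfies
\[
0\le\frac{x_aP_{av}(x_a)+zP_{av}(z)}{\sqrt{P_{av}(z)}}\,u_v\le(x_a+z)\sqrt{P_{av}(x_a)}\,u_v .
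\]
The norm is thus at most $(x_a+z)\sqrt{Q_a(x_a,V)}\le(x_a+z)u_{s(a)}$, which is \eqref{eq:cone}. The objective equals $J(x)-\mu_0^\top V^x=0$. As an equilibrium exists, the optimal value is zero, and the proof is complete.

\section{Proof of Corollary~\ref{cor:socp}}\label{app:socp}

Split each action with $c_a<\infty$ into two. The first is a gate that leads to a new state with probability $\min\{1,c_a/z\}$. The second is the only action at the new state and has the constant entries $k_{av}$. This leaves the equilibrium flows on the original actions unchanged. The new game is an MPAG, with $2h_s$ at the old states and $2h_{s(a)}-1$ at the new ones. It remains to simplify \eqref{eq:cone} for the two kinds of action.

For constant entries, \eqref{eq:cone} is equivalent to
\[
\bigl\|(\omega_{av}/\sqrt{k_{av}})_{v\in\setO_a}\bigr\|_2\le\omega_a,\qquad\bigl\|(\sqrt{k_{av}}\,u_v)_{v\in\setO_a}\bigr\|_2\le u_{s(a)} .
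\]
Necessity follows from $z=0$ and $z\to\infty$, and sufficiency from the triangle inequality.

Consider a gate from $s$ to $v$ with capacity $c$. On $[0,c]$, the constraint is affine in $z$, so it reduces to $\omega_{av}\le\omega_a$ and the constraint at $z=c$. Writing $z=c\lambda^2$, the constraints with $z\ge c$ become
\[
\omega_{av}+cu_v\le\inf_{\lambda\ge1}\Bigl(\frac{\omega_a}{\lambda}+cu_s\lambda\Bigr)=\max_{0\le\chi\le cu_s}\bigl(cu_s-\chi+2\sqrt{\omega_a\chi}\bigr).
\]
The last equality holds because both sides equal $\omega_a+cu_s$ if $\omega_a\le cu_s$, and $2\sqrt{c\,\omega_au_s}$ otherwise. With auxiliary variables $\chi$ and $\psi$, the gate is therefore described by
\[
\omega_{av}\le\omega_a,\qquad\omega_{av}+cu_v\le cu_s-\chi+2\psi,\qquad0\le\chi\le cu_s,\qquad\psi^2\le\omega_a\chi .
\]
The last inequality is a rotated second-order cone constraint. One more such constraint represents the quadratic objective.

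\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

If the condition holds, every game generated by $p$ is an MPAG, and Corollary~\ref{cor:unique} applies. Otherwise, there is $z_0>0$ with $\eta=-z_0p'(z_0)/p(z_0)\notin[0,2]$.

Let all agents start at state 1, which has a safe action and a risky action. The safe action pays a constant $r$ and ends the game. With flow $x$, the risky action pays nothing and leads to state 2 with probability $p(z_0x)$. With flow $y$, the only action at state 2 pays $p(z_0y/p(z_0))$ and ends the game. At a feasible flow, the Q-value of the risky action is
\[
q(x)=p(z_0x)\;p\!\left(\frac{z_0\,x\,p(z_0x)}{p(z_0)}\right).
\]
At $x=1$ both factors are evaluated at $z_0$, so
\[
\frac{q'(1)}{q(1)}=-\eta-\eta(1-\eta)=\eta(\eta-2)>0 .
\]
Choose $x_1\in(0,1)$ with $q(x_1)<q(1)$, and set $r=q(x_1)$. Then $x=x_1$ and $x=1$ are equilibria, with total rewards $r$ and $q(1)>r$. Every equilibrium with $x<1$ uses the safe action and has total reward $r$. The continuous function $J$ thus takes exactly two values on the equilibrium set, which must be disconnected.

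\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

We use the following property of the ellipsoid method \citep{gls1988}. Given an ellipsoid in $\bbR^n$ and a halfspace whose boundary passes through its center, one can compute in $O(n^2)$ operations an ellipsoid that contains their intersection and has at most $e^{-1/(2n+2)}$ times the volume. Square roots count as arithmetic operations.

Let $N=|\setA|$, and set
\[
\zeta=\frac{\varepsilon}{4H},\qquad\theta=\frac{\varepsilon}{48H^4L},\qquad\kappa=\frac{\zeta\theta^2}{256NH^2},\qquad\tau=\frac{\kappa}{32H^2},\qquad\lambda=\frac1{2H}\Bigl(\frac{\kappa}{16NH^2}\Bigr)^2 .
\]
Squares of vectors are taken componentwise.

\paragraph{Regularization.}
Add $\zeta/(1+z)$ to every reward, and mark the quantities of the new game with a tilde. The imbalance $g$ is unchanged, and Assumption~\ref{ass:elast} still holds because it is linear in $P_{av}$. The rewards are now at most two, which affects Lemma~\ref{lem:basic} and Theorem~\ref{thm:mono} only by doubling the bound on values. Let $x^*$ be an equilibrium of the new game, with values $V^*\le2H$, and let $u^*=\sqrt{V^*}$.

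By the Cauchy--Schwarz inequality, expression \eqref{eq:d} is superadditive in the function $P_{av}$. Hence $\tilde d_{ao}$ is at least the corresponding expression for $\zeta/(1+z)$. On $[0,H]$, the derivatives of $z/\sqrt{1+z}$ and $-1/\sqrt{1+z}$ are at least $\frac12(2H)^{-1/2}$ and $\frac12(2H)^{-3/2}$, respectively. By \eqref{eq:dfactor},
\begin{equation}\label{eq:strong}
\tilde d_{ao}(z,z')\ge\frac{\zeta}{16H^2}(z-z')^2,\qquad z,z'\in[0,H].
\end{equation}

\paragraph{Search region.}
Define
\begin{align*}
\setU&=\Bigl\{u\in[0,2H]^\setS:\sqrt{\tilde Q_a(H,u^2)}\le u_{s(a)}\ \ \forall a\Bigr\},\\
K&=\bigl\{u\ge0:\|u^2-V^*-\lambda h\|_\infty\le\lambda/2\bigr\}.
\end{align*}
The set $\setU$ is convex, because $\sqrt{\tilde Q_a(H,u^2)}$ is a weighted Euclidean seminorm of $(u_v)_{v\in\setO}$. For $u\in K$, we have $u_s^2\le3H+\frac12\le4H^2$. Since $x_a^*\le H$, we also have
\[
\tilde Q_a(H,u^2)\le\tilde Q_a(x^*_a,V^*)+\lambda(h_{s(a)}-1)+\frac\lambda2\le V^*_{s(a)}+\lambda h_{s(a)}-\frac\lambda2\le u_{s(a)}^2 .
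\]
Thus $K\subseteq\setU$. Moreover, $K$ is a box with sides at least $\lambda/(4H)$, and $\|u-u^*\|_\infty\le\sqrt{2\lambda H}$ for all $u\in K$.

\paragraph{Cuts.}
Start from the ball circumscribing $[0,2H]^\setS$, and let $u$ be the current center. If $u\notin\setU$, cut with a subgradient of a violated constraint. This cut retains $K$.

If $u\in\setU$, let $W=u^2$. Each function $\tilde Q_a(\cdot,W)$ is continuous, strictly decreasing, and at most $W_{s(a)}$ at $H$. There is therefore a unique $\bar y\in[0,H]^\setA$ such that $(\bar y,W)$ is complementary in the new game. By bisection, compute $y\in[0,H]^\setA$ with $\|y-\bar y\|_1\le\tau$. Stop if $\|g(y)\|_1\le\theta$. Otherwise, keep the halfspace
\begin{equation}\label{eq:cut}
\Bigl\{u':\sum_su_sg_s(y)(u_s-u'_s)\ge0\Bigr\}.
\end{equation}

We verify that this halfspace contains $K$. By \eqref{eq:lip}, $g$ is $2$-Lipschitz in the $\ell_1$ norm. Since $\tau\le\theta/4$ and $g(x^*)=0$, it follows that $\theta/2\le\|g(\bar y)\|_1\le2NH$ and $\|\bar y-x^*\|_1\ge\theta/4$. Theorem~\ref{thm:mono} and \eqref{eq:strong} give
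\[
\sum_su_sg_s(\bar y)(u_s-u^*_s)\ge\frac{\zeta}{16H^2}\cdot\frac{\theta^2}{16N}=\kappa .
\]
For $u'\in K$, replace $u^*$ by $u'$ and then $\bar y$ by $y$. This gives
\[
\sum_su_sg_s(y)(u_s-u'_s)\ge\kappa-4NH^2\sqrt{2\lambda H}-8H^2\tau=\frac\kappa2>0 .
\]
Hence \eqref{eq:cut} is a proper halfspace containing $K$. Every ellipsoid therefore contains $K$. Comparing volumes shows that the method stops within $O(|\setS|^2\log(|\setS|H/\lambda))$ iterations. Each iteration uses $O(\log(NH/\tau))$ bisection steps per action. As $|\setS|\le N$, the total effort is as claimed.

\paragraph{Output.}
At termination, return a policy $\pi$ that $y$ follows, and let $x=x^\pi$. By Lemma~\ref{lem:load}, $\|x-\bar y\|_1\le H\theta+\tau\le2H\theta$. The slacks $b_a=W_{s(a)}-\tilde Q_a(\bar y_a,W)$ lie in $[0,4H^2]$ and satisfy $b_a\bar y_a=0$. By \eqref{eq:L}, in the original game,
\[
\bigl|W_{s(a)}-Q_a(x_a,W)-b_a\bigr|\le\xi:=\zeta+8H^3L\theta .
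\]
Lemma~\ref{lem:basic}(a) gives $\mu_0^\top V^x\le\mu_0^\top W+\xi H$. Eq.~\eqref{eq:account} gives
\[
\mu_0^\top W-J(x)\le\sum_a(x_a-\bar y_a)b_a+\xi H\le8H^3\theta+\xi H .
\]
Adding the two bounds, we conclude that $\gap(x)\le2H\zeta+24H^4L\theta=\varepsilon$.

\section{Proof of Theorem~\ref{thm:mpi}}\label{app:mpi}

Fix an equilibrium $x$, and write $V=V^x$ and $J^*=J(x)=\mu_0^\top V$. Define the weights $w_a=x_aV_{s(a)}$ and $w_{av}=x_aP_{av}(x_a)V_v$. By complementarity and feasibility,
\begin{equation}\label{eq:w}
\sum_{v\in\setO_a}w_{av}=w_a,\qquad\sum_{a\in\setA_s}w_a=\mu_0(s)V_s+\sum_aw_{as},\qquad\sum_aw_a\le H^2 .
\end{equation}
Consider one iteration, with policy $\pi>0$, flow $y$, policy value $W$, and updated policy $\pi'$. The evaluation system has a unique solution by the contraction argument in Appendix~\ref{app:basic}. By Assumption~\ref{ass:reg}, $W>0$ and $Q_a(y_a,W)>0$, so $\pi'$ is again a policy with $\pi'>0$. Eq.~\eqref{eq:account} gives $J(y)=\mu_0^\top W$. We bound from below the progress
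\[
\Delta=\sum_aw_a\log\frac{\pi'_a}{\pi_a}=\sum_aw_a\log\frac{Q_a(y_a,W)}{W_{s(a)}} .
\]

If $w_a>0$, Jensen's inequality with weights $w_{av}/w_a$ gives
\[
w_a\log\frac{Q_a(y_a,W)}{V_{s(a)}}\ge\sum_{v\in\setO_a}w_{av}\left[\log\frac{P_{av}(y_a)}{P_{av}(x_a)}+\log\frac{W_v}{V_v}\right].
\]
We subtract $w_a\log(W_{s(a)}/V_{s(a)})$, sum over $a$, and use \eqref{eq:w} to obtain
\begin{equation}\label{eq:jensen}
\Delta\ge\sum_a\sum_{v\in\setO_a}w_{av}\log\frac{P_{av}(y_a)}{P_{av}(x_a)}+\sum_s\mu_0(s)V_s\log\frac{V_s}{W_s}.
\end{equation}
By the log-sum inequality, the last sum is at least $J^*\log(J^*/J(y))$. In addition, \eqref{eq:account} applied to $y$ and $V$ gives
\[
J^*-J(y)=\sum_ay_a\bigl[V_{s(a)}-Q_a(y_a,V)\bigr]\ge\sum_ay_a\bigl[Q_a(x_a,V)-Q_a(y_a,V)\bigr].
\]
Combining these bounds yields
\begin{equation}\label{eq:progress}
\Delta\ge\Bigl[J^*\log\frac{J^*}{J(y)}-J^*+J(y)\Bigr]+\sum_a\sum_{v\in\setO_a}V_vD_{av}(y_a),
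\end{equation}
where, writing $P$ for $P_{av}$,
\[
D_{av}(z)=x_aP(x_a)\log\frac{P(z)}{P(x_a)}+z\bigl[P(x_a)-P(z)\bigr].
\]

The function $D_{av}$ is locally Lipschitz and vanishes at $x_a$. Almost everywhere,
\[
D_{av}'(z)=P(x_a)-P(z)+\bigl[x_aP(x_a)-zP(z)\bigr]\frac{P'(z)}{P(z)} .
\]
Since the elasticity lies in $[0,1]$, $P$ is nonincreasing and $zP(z)$ is nondecreasing. The last term is therefore nonnegative for $z>x_a$ and nonpositive for $z<x_a$. Integrating from $x_a$ to $y_a$ gives
\[
\sum_{v\in\setO_a}V_vD_{av}(y_a)\ge\int_{x_a}^{y_a}\bigl[Q_a(x_a,V)-Q_a(z,V)\bigr]\,\mathrm dz\ge\frac{e_a^2}{2LH},
\]
where $e_a=|Q_a(y_a,V)-Q_a(x_a,V)|$. The second inequality holds because $Q_a(\cdot,V)$ is nonincreasing and $LH$-Lipschitz on $[0,H]$.

Let $e=\max_ae_a$ and $j=\max\{J^*-J(y),0\}$. The bracket in \eqref{eq:progress} equals $\int_{J(y)}^{J^*}(J^*-z)z^{-1}\,\mathrm dz$, which is at least $j^2/(2H)$ because $J^*\le H$. Hence
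\[
\Delta\ge\frac{e^2}{2LH}+\frac{j^2}{2H}.
\]
Lemma~\ref{lem:basic}(a) gives $V^y\le V+eh$, so $\gap(y)\le He+j$. By the Cauchy--Schwarz inequality,
\[
\gap(y)^2\le(2LH^3+2H)\Delta\le4LH^3\Delta .
\]

Finally, the progress terms of successive iterations telescope. Their sum is at most $\sum_aw_a\log(1/\pi^{(0)}_a)\le H^2\log\bar A$, which proves the bound. The remaining claims follow from this bound, the continuity of $g$ and of the gap, and Lemma~\ref{lem:basic}(b).

\section{Proof of Theorem~\ref{thm:ride}}\label{app:ride}

Let $\rho_i(n)=\delta+\beta m_i(n)=1-\beta(1-m_i(n))$ be the probability that a search spell ends in a given period. The map
\[
n\mapsto x=n\rho_i(n)=\delta n+\beta nm_i(n)
\]
is continuous and increases with slope at least $\delta$. It is thus a bijection of $[0,\infty)$ with a $(1/\delta)$-Lipschitz inverse. Define $p_i(x)=m_i(n)/\rho_i(n)\in(0,1]$. Keep the relocation actions, and replace the search action \eqref{eq:search} by
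\[
\hat R(x)=f_ip_i(x),\qquad\hat P_j(x)=\alpha_{ij}\beta^{\ell_{ij}}p_i(x).
\]

The function $m\mapsto m/(\delta+\beta m)$ is increasing and $(1/\delta)$-Lipschitz. Hence $p_i$ is nonincreasing and $(L_m/\delta^2)$-Lipschitz, which gives the stated $L$. Moreover, $xp_i(x)=nm_i(n)$ is nondecreasing, so all elasticities lie in $[0,1]$. Every action keeps the agent in the system with probability at most $\beta$, and every zone offers a positive reward. Assumption~\ref{ass:reg} therefore holds with $h\equiv1/\delta$.

Since $xp_i(x)=nm_i(n)$, the two games have the same total reward and the same arrivals from completed trips. The net outflow due to search in zone $i$ is $n-\beta(1-m_i(n))n=x$, so they also have the same imbalance. For every $V$, the Q-values of searching in zone $i$ satisfy
\[
Q(n,V)-V_i=\rho_i(n)\bigl[\hat Q(x,V)-V_i\bigr].
\]
As $\rho_i(n)>0$, the two Bellman equations have the same solution. Feasibility, optimal values, gaps, and equilibria are thus preserved.

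The function $x\sqrt{p_i(x)}=\sqrt{x\cdot xp_i(x)}$ is strictly increasing. By Corollary~\ref{cor:unique}, the values and the probabilities $p_i$ are the same in all equilibria. Since $p_i$ determines $m_i$, part (i) follows. Part (ii) follows from Theorems~\ref{thm:program}, \ref{thm:poly}, and~\ref{thm:mpi}. For part (iii), if $n\le c_i$, then $x=n$ and $p_i(x)=1$. If $n>c_i$, then $x>c_i$ and $xp_i(x)=c_i$. Hence $p_i(x)=\min\{1,c_i/x\}$, and Corollary~\ref{cor:socp} applies.

\end{document}
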